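\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strong Quasiconvexity of Norms on Subspaces:\\ Sharp Dimension and Smoothness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long and Nam showed that a norm on $\R^n$ can be strongly quasiconvex only on bounded convex sets, and that boundedness is also sufficient for the $\ell_p$-norm with $1<p\le2$. We ask on how large a subspace this equivalence must survive for other norms. For norms of class $C^{m,\alpha}$, where $0<\alpha\le1$ and $s=m+\alpha>2$, with modulus of convexity of power type $q>2$, we find the exact worst-case dimension. It is $n$ if $q<\min\{s,4\}$, it is $\lceil n/2\rceil$ if $4\le q<s$, and it is $1$ if $s\le q$. In the middle range almost every subspace of that dimension works. In the last range we construct nearly Euclidean norms for which no plane works. We also obtain the sharp dimension $\lfloor n/2\rfloor$ for distance functions on generic affine subspaces, away from a convex body whose gauge satisfies $4\le q<s$.
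\end{abstract}

\section{Introduction and Preliminaries}

Strong quasiconvexity, which goes back to Polyak \cite{polyak}, retains the quadratic growth behind many convergence results in optimization while asking much less than strong convexity; see the survey \cite{grad}. Norms are basic examples. A norm is linear along rays, so it is not strongly convex on any ball. Nevertheless, Jovanovi\'c \cite{jova} proved that the Euclidean norm is strongly quasiconvex on all bounded convex sets.

Nam and Sharkansky \cite[Theorems 3.3 and 3.6]{NS} showed that a norm has this property exactly when its modulus of convexity is of power type $2$, which rules out the $\ell_p$-norms with $p>2$. Long and Nam \cite[Theorem 2.5]{LN} then proved that no norm on $\R^n$ is strongly quasiconvex on an unbounded convex set. For $1<p\le2$, they concluded that the $\ell_p$-norm is strongly quasiconvex on a convex set if and only if the set is bounded \cite[Corollary 2.6]{LN}. They also deduced that the distance to an $\ell_p$-ball is locally strongly quasiconvex outside the ball \cite[Theorem 3.6]{LN}.

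This paper measures how much of these two results remains true beyond power type $2$. Call a linear subspace $E$ \emph{admissible} for a norm $N$ if $N$ is strongly quasiconvex on every bounded convex subset of $E$. These are precisely the subspaces on which the equivalence of Long and Nam holds. Let $\kappa(N)$ be the largest dimension of an admissible subspace. For $s>2$ and $2<q<\infty$, let $\kappa(n,s,q)$ be the least value of $\kappa(N)$ over the norms on $\R^n$ with H\"older smoothness $s$ and power type $q$, as defined below. Our main result is the formula
\begin{equation}\label{main}
\kappa(n,s,q)=
\begin{cases}
n & \text{if } q<\min\{s,4\},\\
\lceil n/2\rceil & \text{if } 4\le q<s,\\
1 & \text{if } s\le q.
\end{cases}
\end{equation}
The transition is abrupt. Every $C^4$ norm of power type $4$ has admissible subspaces of dimension $\lceil n/2\rceil$, whereas a $C^{3,1}$ norm of power type $4$ may have no admissible plane, however large $n$ is. The same failure occurs for some strictly convex $C^\infty$ norms. For distance functions on generic affine subspaces, the sharp dimension in the middle range is $\lfloor n/2\rfloor$.

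Several earlier results are close to ours. Dvoretzky's theorem \cite{dvor} produces almost Euclidean sections, but it does not control their curvature. Zamfirescu \cite{zam} showed that the curvature of a typical convex surface vanishes almost everywhere; such surfaces are not $C^2$. For the $\ell_p$-norms with $2<p<\infty$, admissibility turns out to be the condition that Balan, Casazza and Edidin \cite{BCE} found for real phase retrieval, and the dimension count in that special case is theirs. Our lower bound extends this count to all norms with $q<s$. It rests on an estimate for the set of directions of zero curvature, reminiscent of the theorem of Ewald, Larman and Rogers \cite{ELR} on directions of boundary segments. To our knowledge, this lower bound and its exact smoothness threshold are new.

Section \ref{sec2} proves the lower bound and shows that its dimension is optimal. Section \ref{sec3} constructs norms without admissible planes and completes the proof of \eqref{main}. Section \ref{sec4} treats distance functions, and Section \ref{sec5} contains closing remarks.

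Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\B[c;r]$ is a closed Euclidean ball. For a nonempty convex set $C$, we write $\operatorname{ri}C$ for its relative interior and $V(C)$ for the span of $C-C$. A \emph{gauge} is the Minkowski function of a compact convex set containing $0$ in its interior. Smoothness of a gauge always refers to $\R^n\setminus\{0\}$. ``Almost every'' $k$-dimensional linear or affine subspace means $\ker T$ or $\{x\mid Tx=b\}$ for Lebesgue almost every $T\in\R^{(n-k)\times n}$ or $(T,b)$. This gives the same null sets as the usual invariant measures.

\begin{definition}
Let $\sigma>0$. A real function $f$ is \emph{$\sigma$-strongly quasiconvex} on a convex set $C$ if
\[
f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\sigma2\lambda(1-\lambda)|x-y|^2
\]
whenever $x,y\in C$ and $0<\lambda<1$. It is \emph{strongly quasiconvex} on $C$ if this holds for some $\sigma>0$.
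\end{definition}

\begin{definition}
A gauge $N$ is of \emph{power type} $q\in[2,\infty)$ if there is $c>0$ such that
\begin{equation}\label{power}
1-N\Big(\frac{x+y}2\Big)\ge c|x-y|^q\quad\text{whenever } N(x)=N(y)=1.
\end{equation}
Write $s>0$ as $s=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$. A map is \emph{$s$-smooth} if it is $C^m$ and its derivatives of order $m$ are locally $\alpha$-H\"older. Thus $4$-smooth means $C^{3,1}$. By $\infty$-smooth we mean $C^\infty$.
\end{definition}

\begin{definition}
Let $f\colon\R^n\to\R$ be convex and of class $C^2$ on an open set $U$. A pair $(x,v)\in U\times(\R^n\setminus\{0\})$ is \emph{flat} for $f$ if $\ip{\nabla f(x)}v=0$ and $\nabla^2f(x)v=0$.
\end{definition}

For a $C^2$ gauge $N$, we put $F=N^2/2$ and $G=\nabla F$. Then $DG=\nabla N\,\nabla N^{T}+N\nabla^2N$ is a sum of two positive semidefinite matrices. Hence a pair of nonzero vectors $(x,v)$ is flat for $N$ exactly when $DG(x)v=0$. In that case $x$ and $v$ are linearly independent, because $\ip{\nabla N(x)}x=N(x)>0$.

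We close this section with the standard facts that we use. For $s>1$, the class of $s$-smooth maps is preserved by composition and by the inverse and implicit function theorems. The Hausdorff dimension $\dim_H$ is countably stable, does not increase under locally Lipschitz maps, and satisfies $\dim_H(S\times O)=\dim_HS+l$ when $S$ is nonempty and $O\subset\R^l$ is nonempty and open; see \cite{falconer}.

\section{The $\sigma$-strong quasiconvexity of norms on subspaces}\label{sec2}

In this section we show that flat pairs are the only obstruction to admissibility, and that they are rare when $q<s$. We start with a second-order test. The passage to $e^f$ in its proof is classical; see \cite{avriel}.

\begin{lemma}\label{test}
Let $f\colon\R^n\to\R$ be convex and $C^2$ on an open set $U$, and let $C$ be a nonempty convex set.
\begin{enumerate}
\item[\rm(a)] If $\operatorname{ri}C\times V(C)$ contains a flat pair, then $f$ is not strongly quasiconvex on $C$.
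\item[\rm(b)] If $C\subset U$ is compact and $C\times V(C)$ contains no flat pair, then $f$ is strongly quasiconvex on $C$.
\item[\rm(c)] A subspace $E$ is admissible for a $C^2$ norm $N$ if and only if $E\times E$ contains no flat pair of $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a flat pair we have $f(x\pm tv)=f(x)+o(t^2)$. For small $t$, $\sigma$-strong quasiconvexity would give $\max f(x\pm tv)\ge f(x)+\sigma t^2|v|^2/2$, which is impossible.

(b) The Hessian form of $e^f$ is $e^f(\ip{\nabla^2f\,v}v+\ip{\nabla f}v^2)$. By compactness, it is at least $\mu|v|^2$ on $C\times V(C)$ for some $\mu>0$. Given $x,y\in C$, let $z=\lambda x+(1-\lambda)y$ and $M=\max\{f(x),f(y)\}\ge f(z)$. Then
\[
\frac\mu2\lambda(1-\lambda)|x-y|^2\le e^M-e^{f(z)}\le e^{\max_Cf}\,(M-f(z)).
\]

(c) Necessity follows from (a). Suppose that $E\times E$ contains no flat pair. Since $\nabla^2F$ is homogeneous of degree $0$, there is $\mu>0$ with $\ip{\nabla^2F(x)v}v\ge\mu|v|^2$ for all $x\in E\setminus\{0\}$ and $v\in E$. As $F$ is $C^1$ on $\R^n$, it is $\mu$-strongly convex on $E$. For $x,y\in E$ with $M=\max\{N(x),N(y)\}\le R$ and $z$ as above, we obtain
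\[
\frac\mu2\lambda(1-\lambda)|x-y|^2\le\frac{M^2-N(z)^2}2\le R\,(M-N(z)).\qedhere
\]
\end{proof}

\begin{lemma}\label{grad}
Let $N$ be a $C^1$ gauge of power type $q$, and let $K\subset\R^n\setminus\{0\}$ be compact. Then there is $c_K>0$ such that $|G(x)-G(y)|\ge c_K|x-y|^{q-1}$ for all $x,y\in K$.
\end{lemma}

\begin{proof}
Put $\delta=|G(x)-G(y)|$. The implied constants below depend only on $N$ and $K$. The support function $N^*$ of $\{N\le1\}$ is Lipschitz and satisfies $N^*(G(x))=N(x)$. Hence $|N(x)-N(y)|=O(\delta)$. Since $\nabla N=G/N$, we also have $|\nabla N(x)-\nabla N(y)|=O(\delta)$.

Let $\hat x=x/N(x)$ and $\hat y=y/N(y)$. We have $\ip{\nabla N(x)}{\hat x}=1$ and $\ip{\nabla N(x)}\cdot\le N$. Therefore \eqref{power} gives
\[
\ip{\nabla N(x)}{\hat x-\hat y}\ge2-2N\Big(\frac{\hat x+\hat y}2\Big)\ge2c|\hat x-\hat y|^q.
\]
Adding the inequality with $x$ and $y$ exchanged, we get $|\hat x-\hat y|^{q-1}=O(\delta)$. Thus $|x-y|=O(\delta+\delta^{1/(q-1)})$. This proves the claim, since $\delta$ is bounded and $q\ge2$.
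\end{proof}

The next lemma is a version with parameters of Morse's decomposition lemma \cite{morse}; see also \cite{moreira}. We include a proof of the form that we need.

\begin{lemma}\label{morse}
Let $W\subset\R^j\times\R^r$ be open, and let $h\colon W\to\R^l$ be $\tau$-smooth, where $0<\tau<\infty$. Then there are countably many graphs $\{(u,\psi(u))\}\subset W$ of $C^1$ maps $\psi$, defined on open subsets of $\R^j$, with the following property. For each zero $(u,w)$ of $h$ lying on none of these graphs, there is a $C^1$ curve $\gamma$ in $\R^r$ such that
\[
\gamma(0)=w,\qquad\gamma'(0)\ne0,\qquad h(u,\gamma(t))=O(|t|^\tau)\ \text{ as } t\to0.
\]
\end{lemma}

\begin{proof}
Write $\tau=m+\alpha$ with $0<\alpha\le1$, and use induction on $m+r$. If $r=0$, then $W$ itself is a graph. If $m=0$ and $r\ge1$, any straight line through $w$ serves as $\gamma$. Now let $m,r\ge1$.

Consider first the zeros of $h$ at which $\partial_wh=0$. Apply the induction hypothesis to the $(\tau-1)$-smooth map $\partial_wh$. Each such zero outside the resulting graphs has a curve along which $\partial_wh(u,\gamma(t))=O(|t|^{\tau-1})$. Integration gives $h(u,\gamma(t))=O(|t|^\tau)$.

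At any other zero, some component of $h$ has a nonzero derivative in one of the variables $w_i$, say $w_r$. Near that point, the zero set of $h$ is contained in a hypersurface $w_r=\varphi(u,w')$, where $w'\in\R^{r-1}$ and $\varphi$ is $\tau$-smooth. Apply the induction hypothesis to $(u,w')\mapsto h(u,w',\varphi(u,w'))$, and lift its graphs and curves to the hypersurface. Countably many such neighborhoods cover all these zeros, which completes the proof.
\end{proof}

We can now estimate the size of the set
\[
\Sigma_N=\{(x,v)\mid (x,v)\text{ is flat for }N,\ N(x)=1,\ |v|=1\}.
\]

\begin{proposition}\label{dim}
Let $N$ be an $s$-smooth gauge on $\R^n$ of power type $q<s$. Then $\dim_H\Sigma_N\le n-2$. If moreover $q<4$, then $\Sigma_N$ is empty.
\end{proposition}

\begin{proof}
We may assume that $s$ is finite.

\medskip\noindent\emph{Step 1: The case $q<4$.}
Suppose that $(x,v)$ is flat. Then $t\mapsto G(x+tv)$ has derivative zero at $t=0$. If $s>3$, its second derivative at $0$ vanishes as well. Indeed, this derivative is the gradient at $x$ of the nonnegative function $y\mapsto\ip{\nabla^2F(y)v}v$, which is zero at $x$. In either case, Taylor's formula gives
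\[
|G(x+tv)-G(x)|=O\big(|t|^{\min\{s,4\}-1}\big).
\]
Since $q<\min\{s,4\}$, this contradicts Lemma \ref{grad}.

\medskip\noindent\emph{Step 2: Points of a given rank when $q\ge4$.}
Fix $j<n$ and a point at which $DG$ has rank $j$. Choose $j$ components of $G$ with independent gradients there, and complete them by linear functions to local coordinates $(u,w)\in\R^j\times\R^{n-j}$. The inverse coordinate map $\Psi$ is $(s-1)$-smooth. After reordering the components of $G$, we have
\[
G(\Psi(u,w))=(u,g(u,w)),
\]
where $g$ is $(s-1)$-smooth. The rank of $DG$ at $\Psi(u,w)$ equals $j$ exactly when $\partial_wg(u,w)=0$. In that case, $\ker DG$ is the range of $\partial_w\Psi(u,w)$.

Apply Lemma \ref{morse} to $h=\partial_wg$ with $\tau=s-2$. If some zero $(u,w)$ lay outside the graphs, integration along its curve would give
\[
|G(\Psi(u,\gamma(t)))-G(\Psi(u,w))|=O(|t|^{s-1}).
\]
By Lemma \ref{grad} and $\gamma'(0)\neq0$, the left-hand side is at least a positive multiple of $|t|^{q-1}$ for small $t$. This is impossible, so all zeros of $h$ lie on the graphs.

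\medskip\noindent\emph{Step 3: Counting flat pairs.}
Over one graph, the flat pairs whose base point has rank $j$ lie in the image of the map
\[
(u,\zeta)\mapsto\big(\Psi(u,\psi(u)),\ \partial_w\Psi(u,\psi(u))\,\zeta\big).
\]
This map is defined on an open subset of $\R^j\times\R^{n-j}$, and it is $C^1$ because $s>4$. Countably many such images cover all flat pairs, so the set of flat pairs has Hausdorff dimension at most $n$. By homogeneity, $(x,v,a,b)\mapsto(ax,bv)$ is a locally bi-Lipschitz bijection of $\Sigma_N\times(0,\infty)^2$ onto this set. Hence $\dim_H\Sigma_N\le n-2$.
\end{proof}

\begin{lemma}\label{avoid}
Let $S$ be a set of linearly independent pairs in $\R^m\times\R^m$ with $\dim_HS<2l$. Then, for almost every $T\in\R^{l\times m}$, no pair $(x,v)\in S$ satisfies $Tx=Tv=0$.
\end{lemma}

\begin{proof}
Consider the open set of pairs on which a given $2\times2$ minor of $(x,v)$ is nonzero. There the equations $Tx=Tv=0$ determine two columns of $T$ as smooth functions of $(x,v)$ and of the other columns. Thus the exceptional matrices form a set of Hausdorff dimension at most $\dim_HS+l(m-2)<lm$.
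\end{proof}

These preparations lead to the main theorem of the section.

\begin{theorem}\label{half}
Let $N$ be an $s$-smooth norm on $\R^n$ of power type $q<s$. Then almost every subspace of dimension $k\le\lceil n/2\rceil$ is admissible. In particular, $\R^n$ is the orthogonal sum of two admissible subspaces. If moreover $q<4$, then $\R^n$ itself is admissible.
\end{theorem}

\begin{proof}
The condition $k\le\lceil n/2\rceil$ is equivalent to $n-2<2(n-k)$. By Proposition \ref{dim}, Lemma \ref{avoid} applies to $\Sigma_N$ with $l=n-k$. The first and last assertions now follow from Lemma \ref{test}(c). Since $E\mapsto E^\perp$ preserves the invariant measures, both $E$ and $E^\perp$ are admissible for almost every $E$ of dimension $\lceil n/2\rceil$.
\end{proof}

\begin{remark}\label{endpoint}
If $q\ge4$ is an integer, Theorem \ref{half} also holds for $C^q$ norms of power type $q$. For $h\in C^m$, the induction in Lemma \ref{morse} gives $h(u,\gamma(t))=o(|t|^m)$, starting from continuity when $m=0$. The bound in Step 2 of Proposition \ref{dim} then becomes $o(|t|^{q-1})$, which still contradicts Lemma \ref{grad}.
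\end{remark}

The following example shows that the dimension cannot be increased.

\begin{example}\label{lp}
Let $N=\|\cdot\|_p$ with $2<p<\infty$. The Hessian form of $N^p$ at $x\neq0$ is
\[
pN^{p-1}\ip{\nabla^2N\,v}v+p(p-1)N^{p-2}\ip{\nabla N}v^2=p(p-1)\sum_{i=1}^n|x_i|^{p-2}v_i^2.
\]
So the flat pairs are exactly the pairs of nonzero vectors with disjoint supports. A subspace is therefore admissible if and only if it contains no such pair, which is the condition studied in \cite[Section 2]{BCE}.

The count made there runs as follows. Let $\dim E=k>\lceil n/2\rceil$, so that $n\le2k-2$. Split the coordinates into two groups of size at most $k-1$. For each group, $E$ contains a nonzero vector vanishing on it, and these two vectors have disjoint supports. On the other hand, in a generic subspace of dimension $k\le\lceil n/2\rceil$, every nonzero vector has at least $n-k+1>n/2$ nonzero coordinates. Hence $\kappa(\|\cdot\|_p)=\lceil n/2\rceil$.
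\end{example}

\section{The failure of $\sigma$-strong quasiconvexity at the critical smoothness}\label{sec3}

We now show that the assumption $q<s$ cannot be relaxed to $q\le s$. The Hessian of our norm vanishes on a Cantor set that meets every great circle. The gaps of this set carry just enough curvature to give power type $q$. The self-similar construction is in the spirit of Whitney's example \cite{whitney}.

The first lemma is a finite analogue of the uniformly discrete dense forests of \cite{SW}. Its proof uses Mat\'ern's random thinning \cite{matern}.

\begin{lemma}\label{block}
Let $M$ be either the ball $\B[0;1/3]\subset\R^{n-1}$ or the projective space of lines in $\R^n$ with the angular metric. Let $L,\theta\in(0,1)$. For every sufficiently small $\rho>0$, there is a finite set $X\subset M$ with mutual distances greater than $3\rho$ such that every geodesic segment of length $L$ in $M$ passes within distance $\theta\rho$ of $X$.
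\end{lemma}

\begin{proof}
Let $Y$ be a maximal $(\theta\rho/2)$-separated subset of $M$. By comparison of volumes, a closed ball of radius $3\rho$ contains at most $Q$ points of $Y$, where $Q\geq2$ does not depend on $\rho$. Give the points of $Y$ independent labels, uniform on $[0,1]$. Let $X$ consist of the points whose label is smaller than all other labels within distance $3\rho$. Then $X$ has the required separation. Each event $\{y\in X\}$ has probability at least $1/Q$, and these events are independent for points at mutual distances greater than $6\rho$.

On a given segment, mark at least $L/(8\rho)$ points spaced $8\rho$ apart. For each of them, choose a point of $Y$ within distance $\theta\rho/2$. The chosen points are more than $6\rho$ apart. So the probability that the segment stays farther than $\theta\rho/2$ from $X$ is at most $(1-1/Q)^{L/(8\rho)}$.

A segment depends in a Lipschitz way on its initial point and direction, which range over a bounded subset of $\R^{2n}$. Hence there is a family of $O(\rho^{-2n})$ segments that approximates every segment uniformly within $\theta\rho/2$. Since $\rho^{-2n}(1-1/Q)^{L/(8\rho)}\to0$ as $\rho\to0$, a union bound completes the proof.
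\end{proof}

Fix a smooth convex nondecreasing function $\chi$ on $[0,\infty)$ that is constant on $[0,1/2]$ and satisfies $\chi(t)=t$ for $t\ge3/4$. One can obtain it by mollifying $\max\{t,5/8\}$. Convexity gives $\chi(t)\ge t$ for all $t$.

\begin{lemma}\label{model}
Let $2<q\le\infty$. There exist $\rho\in(0,1/6)$, compact sets $\B[0;1]=K_0\supset K_1\supset\cdots$ in $\R^{n-1}$ with intersection $K$, and a nonnegative convex $q$-smooth function $f$ on $\R^{n-1}$ such that:
\begin{enumerate}
\item[\rm(a)] $K_j$ is a finite union of balls of radius $\rho^j$, with gaps of at least $\rho^j$ between them;
\item[\rm(b)] every line that meets $\B[0;1/4]$ also meets $K$;
\item[\rm(c)] $\nabla^2f=0$ on $K$, and $\nabla^2f\succeq a_jI$ outside $K_j$.
\end{enumerate}
Here $a_j=\rho^{j(q-2)}$ if $q<\infty$, and $a_j=\rho^{j^2}$ if $q=\infty$.
\end{lemma}

\begin{proof}
Take $\rho<1/6$ and $X\subset\B[0;1/3]$ from Lemma \ref{block} with $L=1/12$ and $\theta=1/4$. We obtain $K_{j+1}$ by replacing each ball $\B[c;\rho^j]$ of $K_j$ with the balls $\B[c+\rho^jx;\rho^{j+1}]$, $x\in X$. These lie in the interior of $\B[c;\rho^j/2]$, and (a) follows by induction.

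A line meeting $\B[c;\rho^j/4]$ contains a segment of length $\rho^j/12$ inside $\B[c;\rho^j/3]$. It therefore meets $\B[c+\rho^jx;\rho^{j+1}/4]$ for some $x\in X$. Induction and compactness give (b).

The function $\beta(y)=(\chi(|y|)^2-|y|^2)/2$ is smooth, nonnegative and supported in $\B[0;3/4]$. It satisfies $\nabla^2\beta\succeq-I$, with equality on $\B[0;1/2]$. Define
\[
\phi_j(y)=(a_j-a_{j+1})\rho^{2j}\sum_c\beta\Big(\frac{y-c}{\rho^j}\Big),\qquad
f(y)=\frac{|y|^2}2+\sum_{j=0}^\infty\phi_j(y),
\]
where $c$ runs over the centers of the balls of $K_j$. The terms of $\phi_j$ have disjoint supports, so for each $l\ge0$,
\begin{equation}\label{deriv}
\sup|D^l\phi_j|\le c_l\,a_j\rho^{j(2-l)}.
\end{equation}

If $q=\infty$, the series converges in every $C^l$. Otherwise, write $q=m+\alpha$ with $m\ge2$ and $0<\alpha\le1$. The bound in \eqref{deriv} is then $c_l\rho^{j(q-l)}$, so the series converges in $C^m$. When $\alpha<1$, the difference $|D^mf(y)-D^mf(y')|$ is at most a constant times
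\[
\sum_{j\ge0}\min\{\rho^{j\alpha},\ \rho^{j(\alpha-1)}|y-y'|\}=O(|y-y'|^\alpha).
\]
When $\alpha=1$, the derivatives $D^{m+1}\phi_j$ are uniformly bounded. Since $m+1\ge3$, they vanish outside the pairwise disjoint sets $K_j\setminus K_{j+1}$. Thus the $m$-th derivatives of the partial sums are uniformly Lipschitz. In all cases, $f$ is $q$-smooth.

Finally, $\nabla^2\phi_j\succeq-(a_j-a_{j+1})I$ with equality on $K_{j+1}$, and $\phi_j$ vanishes outside $K_j$. As $a_0=1$, telescoping gives $\nabla^2f=0$ on $K$ and $\nabla^2f\succeq a_{i+1}I$ on $K_i\setminus K_{i+1}$. Outside $K_0$ we have $\nabla^2f=I$. Since $(a_j)$ decreases, this proves (c) and the convexity of $f$.
\end{proof}

\begin{theorem}\label{bad}
Let $n\ge2$, $2<q\le\infty$ and $0<\varepsilon<1$. There is a strictly convex $q$-smooth norm $N$ on $\R^n$, of power type $q$ when $q<\infty$, such that
\[
|x|\le N(x)\le(1+\varepsilon)|x|\quad\text{for all }x\in\R^n,
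\]
and every great-circle arc of length $\varepsilon$ on the Euclidean unit sphere contains a point where $\nabla^2N=0$.

This norm is not strongly quasiconvex on any convex set of dimension at least $2$ that contains two nonzero vectors at an angle greater than $\varepsilon$. In particular, $\kappa(N)=1$.
\end{theorem}

\begin{proof}
Let $\rho,K_j,K,a_j$ and $f$ be as in Lemma \ref{model}.

\medskip\noindent\emph{Step 1: Construction of the norm.}
Apply Lemma \ref{block} to the projective space with $L=\varepsilon/2$ and $\theta=1/16$. We obtain $r\in(0,\varepsilon/4]$ and a finite set $P$ of unit vectors with two properties. The lines they span make angles greater than $3r$, and every great-circle arc of length $\varepsilon/2$ passes within angle $r/16$ of $P\cup(-P)$.

Choose a smooth function $\zeta\colon\R^{n-1}\to[0,1]$ that equals $1$ for $|y|\le4r/5$ and $0$ for $|y|\ge9r/10$. For $|y|\le r$, put
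\[
H(y)=\sqrt{1+r^2\chi(|y|/r)^2}+\eta\,\zeta(y)f(2y/r).
\]
The first term is smooth and convex. It is constant for $|y|\le r/2$ and equals $\sqrt{1+|y|^2}$ for $|y|\ge3r/4$. Fix $\eta>0$ so small that $H\le1+\varepsilon$ and that $\nabla^2H$ is positive definite for $4r/5\le|y|\le r$. By Lemma \ref{model}(c), there is $c_0\in(0,1]$ such that
\begin{equation}\label{hessH}
\nabla^2H=0\ \text{ on }\tfrac r2K,\qquad\nabla^2H\succeq c_0a_jI\ \text{ outside }\tfrac r2K_j\ \text{ for every }j.
\end{equation}

For each $u\in P$, identify $u^\perp$ isometrically with $\R^{n-1}$ and set
\[
N(\tau(u+y))=|\tau|H(y)\quad\text{for }\tau\ne0,\ y\in u^\perp,\ |y|<r.
\]
These double cones are pairwise disjoint. Elsewhere, set $N(x)=|x|$. The definitions agree near the boundaries of the cones, so $N$ is $q$-smooth. It is even and positively homogeneous, and $|x|\le N(x)\le(1+\varepsilon)|x|$. For $x=\tau(u+y)$ with $\tau>0$, differentiation gives
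\begin{equation}\label{persp}
\ip{\nabla^2N(x)v}v=\frac1\tau\ip{\nabla^2H(y)v'}{v'},\qquad v'=v-\frac{\ip vu}\tau\,x\in u^\perp.
\end{equation}
Thus $N$ is convex on every line missing the origin, and by continuity on every line. Hence $N$ is a norm.

Let $Z_j$ be the set of unit vectors $\pm(u+y)/|u+y|$ with $u\in P$ and $y\in\frac r2K_j$, and let $Z=\bigcap_jZ_j$. If $|x|=1$ and $v\perp x$ in \eqref{persp}, then $\tau\le1$ and $|v'|\ge|v|$. Consequently, \eqref{hessH} shows that $\nabla^2N=0$ on $Z$, and that
\begin{equation}\label{hessN}
\ip{\nabla^2N(x)v}v\ge c_0a_j|v|^2\quad\text{whenever }|x|=1,\ x\notin Z_j,\ v\perp x.
\end{equation}
Outside the cones this holds because $N$ is Euclidean there.

\medskip\noindent\emph{Step 2: Gaps along great circles.}
The maps $y\mapsto\pm(u+y)/|u+y|$ are bi-Lipschitz on $\B[0;r]$ and have disjoint compact images. By Lemma \ref{model}(a), there are constants $b_0,b_1>0$ such that each $Z_j$ is a finite union of compact pieces of angular diameter at most $b_0\rho^j$, at mutual distances at least $b_1\rho^j$. Put $b_2=b_0+2b_1$.

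We claim that a great-circle arc of length $b_2\rho^j\le\pi$ contains an open subarc of length $b_1\rho^j$ that misses $Z_j$. If the arc meets at most one piece, one of its two ends provides the subarc. Otherwise, take the closest two points of the arc that lie in different pieces. No point of $Z_j$ lies between them, which proves the claim.

\medskip\noindent\emph{Step 3: The modulus of convexity.}
Let $N(x)=N(y)=1$, and suppose that $\delta=|x-y|>0$ is small. Put $z(t)=(x+y)/2+t(y-x)/2$. Since $N$ is $2$-Lipschitz, $N(z(t))\ge1/2$ for $|t|\le1$. By convexity, $N(z(t))\ge1$ for $|t|\ge1$. So the line $z(\R)$ has Euclidean distance at least $1/4$ from the origin, and $1/4\le|z(t)|\le1$ for $|t|\le1$.

For these $t$, the component of $z'(t)$ orthogonal to $z(t)$ therefore has length between $\delta/8$ and $\delta/2$. Hence $z(t)/|z(t)|$ moves along a great circle with speed between $\delta/8$ and $2\delta$.

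Let $j$ be the least index with $b_2\rho^j\le\delta/8$. For small $\delta$ we have $j\ge1$, and so $\rho^j\ge\rho\delta/(8b_2)$. By Step 2, $z(t)/|z(t)|\notin Z_j$ on a subinterval of $[-1/2,1/2]$ of length at least
\[
\frac{b_1\rho^j}{2\delta}\ge\frac{b_1\rho}{16b_2}.
\]
On this subinterval, \eqref{hessN}, homogeneity and the identity $\nabla^2N(z)z=0$ give $(N\circ z)''\ge c_0a_j\delta^2/64$. Therefore
\[
1-N\Big(\frac{x+y}2\Big)=\frac12\int_{-1}^1(1-|t|)\,(N\circ z)''(t)\,dt\ge c\,a_j\delta^2,
\]
where $c>0$ is independent of $x$ and $y$. In particular, the unit sphere of $N$ contains no segment, so $N$ is strictly convex. If $q<\infty$, then $a_j\delta^2\ge(\rho/(8b_2))^{q-2}\delta^q$. This proves \eqref{power} for small $\delta$. For the remaining values of $\delta$, it follows from strict convexity and compactness.

\medskip\noindent\emph{Step 4: Every arc of length $\varepsilon$ meets $Z$.}
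The middle half of such an arc contains a point $e$ within angle $r/16$ of $u$ or $-u$ for some $u\in P$. By symmetry, we may assume the former. Then $e=(u+y)/|u+y|$ with $|y|\le\tan(r/16)\le r/8$. The plane of the arc cuts $u+u^\perp$ in a line through $u+y$. By Lemma \ref{model}(b), this line meets $u+\frac r2K$. The corresponding point of $Z$ lies on the great circle within angle $r/2+r/16<\varepsilon/4$ of $e$, and hence on the arc.

\medskip\noindent\emph{Step 5: Failure of strong quasiconvexity.}
Let $C$ be a convex set as in the statement. A small perturbation gives two linearly independent vectors in $\operatorname{ri}C$ at an angle greater than $\varepsilon$. By Step 4, the segment joining them contains a point $x$ with $\nabla^2N(x)=0$. Since $\dim V(C)\ge2$, some nonzero $v\in V(C)$ is orthogonal to $\nabla N(x)$. The pair $(x,v)$ is flat, and Lemma \ref{test}(a) applies. Thus no subspace of dimension at least $2$ is admissible. Lines through the origin are admissible by Lemma \ref{test}(c), so $\kappa(N)=1$.
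\end{proof}

Combining the two theorems gives the formula announced in the introduction.

\begin{corollary}\label{tri}
Formula \eqref{main} holds for all $n\ge2$, $2<s\le\infty$ and $2<q<\infty$.
\end{corollary}

\begin{proof}
Theorem \ref{half} gives the first case and the lower bound in the second. The $\ell_4$-norm is $C^\infty$, and Clarkson's inequality
\[
\Big\|\frac{x+y}2\Big\|_4^4+\Big\|\frac{x-y}2\Big\|_4^4\le\frac{\|x\|_4^4+\|y\|_4^4}2
\]
shows that it is of power type $q$ for every $q\ge4$. So Example \ref{lp} gives the matching upper bound. If $s\le q$, the norm of Theorem \ref{bad} is $s$-smooth, which settles the third case.
\end{proof}

\section{The $\sigma$-strong quasiconvexity of distance functions on affine subspaces}\label{sec4}

In this section, $N$ is a gauge and $\Omega=\{N\le1\}$. We consider the Euclidean distance $d_\Omega$ to $\Omega$. When $N$ is a norm, we also consider the distance measured in $N$, namely $d_\Omega^N=\max\{N-1,0\}$. The latter is the function studied in \cite[Theorem 3.6]{LN}. Both functions are convex. Let $\nu=\nabla N/|\nabla N|$ be the outer unit normal of $\partial\Omega$.

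\begin{lemma}\label{distflat}
Let $N$ be of class $C^2$. Then both distance functions are $C^2$ outside $\Omega$. There, the flat pairs of $d_\Omega$ are the pairs $(x+t\nu(x),v)$, and those of $d_\Omega^N$ are the pairs $(x+tx,v)$, where $t>0$, $N(x)=1$ and $(x,v)$ is flat for $N$.
\end{lemma}

\begin{proof}
The assertion for $d_\Omega^N$ follows from homogeneity. For $x\in\partial\Omega$, the derivative $S$ of $\nu$ is a symmetric operator on the tangent space $\nu(x)^\perp$, and
\[
\ip{Sv}v=\frac{\ip{\nabla^2N(x)v}v}{|\nabla N(x)|}\ge0.
\]
Thus, for a nonzero tangent vector $v$, the pair $(x,v)$ is flat for $N$ exactly when $Sv=0$.

The map $(x,t)\mapsto x+t\nu(x)$ is a bijection of $\partial\Omega\times(0,\infty)$ onto $\R^n\setminus\Omega$. It is a $C^1$ diffeomorphism because $I+tS$ is invertible. Differentiating the identity $\nabla d_\Omega(x+t\nu(x))=\nu(x)$, we see that $d_\Omega$ is $C^2$ and that
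\[
\nabla^2d_\Omega(x+t\nu(x))\,v=(I+tS)^{-1}Sv\quad\text{for }v\perp\nu(x).
\]
This vector vanishes exactly when $Sv=0$.
\end{proof}

\begin{theorem}\label{dist}
Let $N$ be an $s$-smooth gauge on $\R^n$ of power type $q<s$. Let $d=d_\Omega$, or let $d=d_\Omega^N$ if $N$ is a norm. Then, for almost every affine subspace $A$ of dimension $k\le\lfloor n/2\rfloor$, the function $d$ is strongly quasiconvex on every compact convex subset of $A\setminus\Omega$. If moreover $q<4$, the same holds for $A=\R^n$.
\end{theorem}

\begin{proof}
By Lemma \ref{distflat}, the flat pairs $(y,v)$ of $d$ with $y\notin\Omega$ and $|v|=1$ form a locally Lipschitz image of $\Sigma_N\times(0,\infty)$. By Proposition \ref{dim}, this set has Hausdorff dimension at most $n-1<2(n-k)$, and it is empty if $q<4$.

The vectors $(y,1)$ and $(v,0)$ are linearly independent in $\R^{n+1}$. Applying Lemma \ref{avoid} to these pairs with $l=n-k$, we find that for almost every $(T,b)$, no such flat pair satisfies $Ty=b$ and $Tv=0$. The conclusion follows from Lemma \ref{test}(b).
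\end{proof}

The next example shows that the dimension in Theorem \ref{dist} is optimal for both distance functions whenever $4\le q<s$.

\begin{example}
Let $\Omega$ be the unit $\ell_p$-ball with $2<p<\infty$, for instance with $p=4$. Let $A$ be any affine subspace of dimension $k>n/2$ that misses $\Omega$. For $k<n$, such subspaces form a nonempty open family.

Choose a set $J$ of $k$ coordinates onto which $V(A)$ projects bijectively. Then some $y\in A$ vanishes on $J$. Since $n-k<k$, some nonzero $v\in V(A)$ vanishes outside $J$. Write $y=x+t\nu(x)$ or $y=x+tx$, with $x\in\partial\Omega$ and $t>0$. Each coordinate of $\nu(x)$ has the sign of the corresponding coordinate of $x$, so in both cases $x$ and $y$ have the same support. By Example \ref{lp} and Lemma \ref{distflat}, the pair $(y,v)$ is flat for both distance functions. Hence neither is strongly quasiconvex on any convex neighborhood of $y$ in $A$.
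\end{example}

For the distance measured in $N$, the smoothness assumption is optimal as well.

\begin{example}
Let $N$ be the norm of Theorem \ref{bad}, and let $A$ be any affine subspace of dimension at least $2$. Take $a\in A$ and orthonormal vectors $v_1,v_2\in V(A)$. For large $t$, the segment $[a+tv_1,a+tv_2]$ misses $\Omega$ and subtends an angle close to $\pi/2>\varepsilon$ at the origin. It therefore contains a point $y$ with $\nabla^2N(y)=0$. Choosing a nonzero $v\in V(A)$ orthogonal to $\nabla N(y)$, we obtain a flat pair. Thus $d_\Omega^N$ is not strongly quasiconvex on any convex neighborhood of $y$ in $A$.
\end{example}

\section{Conclusions}\label{sec5}

When the smoothness of a norm exceeds its power type, the equivalence between boundedness and strong quasiconvexity holds on almost every subspace of dimension $\lceil n/2\rceil$. For power types $q\ge4$, no larger dimension can be guaranteed. When the two exponents coincide and exceed $2$, the equivalence can fail on every plane, even for a nearly Euclidean norm.

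Two questions remain. Our arguments do not estimate the modulus $\sigma$ on an admissible subspace, and its optimal dependence on the dimensions would matter for algorithms. Also, for the Euclidean distance function we have shown that the dimension in Theorem \ref{dist} is sharp, but we have not determined whether the assumption $q<s$ is.

\end{document}
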